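# A Nearly Sharp Lower Bound for Gradient and Alternating Methods for M-Eigenvalues of Elastic Type Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Song proved that a memory gradient method for M-eigenvalues of hierarchically symmetric tensors converges globally. We determine, up to a logarithm, the best dimension-free rate of any method that accesses the tensor only through the matrices $\mathcal A{\cdot}y{\cdot}y$ and $\mathcal Ax{\cdot}x{\cdot}$. This class contains gradient methods with arbitrary memory and exact alternating maximization. Suppose that $\mathcal A$ has spectral norm at most one and that a starting pair with $\mathcal Axyxy>0$ is given. We show that finding an approximate M-eigenpair with residual $\varepsilon$ and nonnegative eigenvalue takes $\Omega(\varepsilon^{-5/3})$ queries in the worst case. The bound holds for deterministic methods once the dimension is at least a constant times $\varepsilon^{-5/3}$. In sufficiently large dimension, it also holds for the number of rounds of randomized parallel methods. A known accelerated gradient method matches it up to a factor $\log(1/\varepsilon)$. For fully symmetric tensors, $O(\varepsilon^{-3/2})$ such queries suffice.

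**Keywords:** Hierarchically symmetric tensors; M-eigenvalues; Memory gradient method; Oracle complexity; Lower bounds

**AMS Subject Classification (2010):** 15A18, 15A69, 90C26, 90C60.

## 1 Introduction

M-eigenvalues of fourth order tensors decide whether an elastic material is strongly elliptic [6, 12], and their computation has become a standard problem of numerical multilinear algebra. We recall the definitions in the terminology of Du and Song [5].

**Definition 1.1.** A tensor $\mathcal A=(a_{ijkl})\in\mathbb R^{m\times n\times m\times n}$ is **hierarchically symmetric**, or of **elastic type**, if $a_{ijkl}=a_{kjil}=a_{ilkj}$ for all indices. The set of these tensors is $\mathbb H^{m\times n\times m\times n}$. We write
$$\mathcal Axyxy=\sum a_{ijkl}x_iy_jx_ky_l,\qquad \|\mathcal A\|=\max_{\|x\|=\|y\|=1}|\mathcal Axyxy| .$$
A dot marks an index that is not summed. Thus $\mathcal A{\cdot}yxy$ and $\mathcal Axyx{\cdot}$ are vectors, while $\mathcal A{\cdot}y{\cdot}y$ and $\mathcal Ax{\cdot}x{\cdot}$ are symmetric matrices.

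**Definition 1.2.** For unit vectors $x,y$, put $\lambda=\lambda(x,y)=\mathcal Axyxy$ and
$$\operatorname{res}(x,y)=\big(\|\mathcal A{\cdot}yxy-\lambda x\|^2+\|\mathcal Axyx{\cdot}-\lambda y\|^2\big)^{1/2}.$$
If $\operatorname{res}(x,y)=0$, then $\lambda$ is an **M-eigenvalue** [6, 12]. If $\operatorname{res}(x,y)\le\varepsilon$, we call $(x,y)$ an **$\varepsilon$-approximate M-eigenpair** with eigenvalue $\lambda$.

Ling et al. [7] proved that computing an extreme M-eigenvalue is NP-hard, so the guarantees for iterative methods concern stationary points. Wang, Qi and Zhang [15] proposed a power type method, and Wang et al. [14] proposed an alternating shifted inverse power method. Qi and Cui [11] studied a Riemannian quasi-Newton method. Chen, Chen and Qi [4] derived convergence rates for biquadratic programs from the Kurdyka–Łojasiewicz inequality. Du and Song [5] applied the memory gradient method (MGM) of Narushima and Yabe [8] to an unconstrained reformulation, and proved that the gradients tend to zero along a subsequence. As shown in Section 2, their argument gives residual $\varepsilon$ after $O(\varepsilon^{-2})$ iterations, uniformly in $m$ and $n$.

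For general functions with Lipschitz first and third derivatives, the best exponent is known. Carmon et al. [2] find a point with gradient norm $\varepsilon$ from $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ gradients. The same authors [3] proved the lower bound $\Omega(\varepsilon^{-8/5})$, and Zhou [17] raised it to $\Omega(\varepsilon^{-5/3})$. Randomized lower bounds were then obtained by Zhou, Sugiyama and Suzuki [18] and by Zhang et al. [16].

These lower bounds do not apply to M-eigenvalues, for three reasons. The objective here is a biquadratic form. The domain is a product of unit spheres, whereas the solutions of the chain instances in [3, 17] move arbitrarily far from the initial point as $\varepsilon\to0$. Finally, the problem in $x$ alone or in $y$ alone is a matrix eigenvalue problem, which can be solved exactly. How much can be gained over MGM by using this structure?

We show that the best exponent is still $5/3$. Let $\|\mathcal A\|\le1$, and let a pair with $\lambda>0$ be given. Finding an $\varepsilon$-approximate M-eigenpair with $\lambda\ge0$ takes $\Omega(\varepsilon^{-5/3})$ queries in the worst case, even if each query returns both full matrices $\mathcal A{\cdot}y{\cdot}y$ and $\mathcal Ax{\cdot}x{\cdot}$. For deterministic methods, dimension of order $\varepsilon^{-5/3}$ is enough for this bound. For randomized and parallel methods, we need a much larger dimension.

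Thus the $\varepsilon^{-5/3}$ bounds of [16, 17] persist for a polynomial objective, on a compact domain, and with both diagonal blocks of the Hessian supplied. The remaining block cannot be supplied as well, since $O(\varepsilon^{-3/2})$ queries would then suffice.

Section 2 sets up the oracle model and records the upper bounds. Section 3 constructs a quartic polynomial and bounds its gradient from below. Section 4 turns this polynomial into an elastic type tensor and proves the lower bounds. Section 5 lists what remains open.

## 2 Oracle framework for M-eigenvalues of elastic type tensors

Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. Constants in $O(\cdot)$ are absolute unless stated otherwise. We identify a biquadratic form with its unique hierarchically symmetric tensor. The norm of a symmetric matrix is attained by its quadratic form. Using this fact twice gives
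$$|\mathcal Axyx'y'|\le\|\mathcal A\|\,\|x\|\,\|y\|\,\|x'\|\,\|y'\|. \tag{2.1}$$

We study the following problem.

**Problem $(\mathrm P_\varepsilon)$.** An *instance* consists of $\mathcal A\in\mathbb H^{m\times n\times m\times n}$ with $\|\mathcal A\|\le1$ and unit vectors $x^0,y^0$ with $\lambda_0=\lambda(x^0,y^0)>0$. A *solution* is an $\varepsilon$-approximate M-eigenpair with eigenvalue $\lambda\ge0$.

An algorithm receives $x^0$ and $y^0$. A *query* at any $(x,y)\in\mathbb R^m\times\mathbb R^n$ returns
$$\mathcal A{\cdot}y{\cdot}y\qquad\text{and}\qquad\mathcal Ax{\cdot}x{\cdot}\,. \tag{2.2}$$
The algorithm has no other access to $\mathcal A$, and its memory and arithmetic are unrestricted. Randomized algorithms are assumed measurable.

**Remark 2.1.** An eigenvector pair of the largest M-eigenvalue is a solution, so $(\mathrm P_\varepsilon)$ is weaker than the extreme eigenvalue problem. The sign condition reflects [5, Theorem 2.1], where nontrivial critical points correspond to positive M-eigenvalues.

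The MGM of [5] minimizes
$$f_t(x,y)=\tfrac14\|x\|^4\|y\|^4-\tfrac12\mathcal Axyxy-\tfrac t2\|x\|^2\|y\|^2 .$$
With $g_k=\nabla f_t(x_k,y_k)$ and $\gamma_k>0$, its search direction is
$$d_k=-\gamma_kg_k+\frac1N\sum_{i=1}^{\min(N,k)}\frac{\|g_k\|^2}{\varphi_{ki}}\,d_{k-i},\qquad \gamma_k\varphi_{ki}>g_k^\top d_{k-i}+\|g_k\|\|d_{k-i}\|. \tag{2.3}$$
The step satisfies the Wolfe conditions with constants $0<\rho<\sigma<1$. The new point is then rescaled so that $\|x\|=\|y\|$, which does not change $f_t$. The proof of [5, Theorem 3.3] shows that (2.3) implies
$$-g_k^\top d_k\ge\|g_k\|\|d_k\|/\sqrt2 . \tag{2.4}$$

The following upper bounds are consequences of known results. We record them for comparison.

**Theorem 2.1.** *Let $0<\varepsilon<1/2$. On every instance, each of the following finds a solution with $\lambda\ge\lambda_0$.*

*(1) MGM with $t=2$, started at $(\lambda_0+2)^{1/4}(x^0,y^0)$, within $O(\varepsilon^{-2})$ iterations. The constant depends only on $\rho$ and $\sigma$.*

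*(2) A deterministic method using $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations of the vectors $\mathcal A{\cdot}yxy$ and $\mathcal Axyx{\cdot}$.*

*(3) A deterministic method using $O(\varepsilon^{-3/2})$ evaluations of the matrices (2.2) and of the mixed matrix $\mathcal A{\cdot}{\cdot}xy$.*

*Proof.* (1) Let $r=\|x\|^2\|y\|^2$, and evaluate $\lambda$ and $\operatorname{res}$ at the normalized pair. Then
$$f_2=r^2/4-r(\lambda+2)/2\ge-(\lambda+2)^2/4\ge-9/4 .$$
Every iterate has $f_2\le-(\lambda_0+2)^2/4$. Hence $\lambda\ge\lambda_0$ and $1/6\le r\le6$. Projecting the two parts of $g_k$ orthogonally to $x_k$ and $y_k$ gives
$$\operatorname{res}\le r^{-3/4}\|g_k\|\le4\|g_k\|. \tag{2.5}$$
By (2.1), the gradient and Hessian of $f_2$ are bounded by an absolute constant $C$ within distance one of every iterate. By (2.4) and the curvature condition, each step has length at least $\min\{1,(1-\sigma)\|g_k\|/(\sqrt2C)\}$. The sufficient decrease condition therefore lowers $f_2$ by at least $c(\rho,\sigma)\|g_k\|^2$. Summing over $k$ proves (1).

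(2) Choose a smooth function $\psi:\mathbb R\to[0,3]$ with $\psi(1)=0$ and $\psi=3$ outside $(1/2,2)$. Choose a smooth compactly supported function $\zeta$ with $|r\zeta(r)|\le1$ everywhere and $\zeta(r)=1/r$ on $[1/2,2]$. Put
$$\Psi(x,y)=\psi(\|x\|^2)+\psi(\|y\|^2)-\zeta(\|x\|^2)\zeta(\|y\|^2)\,\mathcal Axyxy .$$
By (2.1), $\Psi$ and its derivatives up to order four are bounded by absolute constants. If $\Psi(x,y)\le\Psi(x^0,y^0)$, then $\|x\|^2$ and $\|y\|^2$ lie in $(1/2,2)$. The normalized pair then has $\lambda\ge\lambda_0$ and $\operatorname{res}\le\|\nabla\Psi(x,y)\|$.

For a function bounded below with Lipschitz first and third derivatives, the method of [2, Section 4] reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ function and gradient evaluations. The constant depends only on the Lipschitz constants and the initial gap, and the outer iterates have nonincreasing values. Apply this method to $\Psi$.

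(3) Apply instead the cubic regularization method [10]. For a function bounded below with Lipschitz Hessian, it is monotone and reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-3/2})$ steps, uniformly in the dimension. The three matrices determine the value, gradient and Hessian of $\Psi$. $\Box$

**Remark 2.2.** If $\mathcal A$ is fully symmetric, then $\mathcal A{\cdot}{\cdot}xy$ is obtained by polarization from the single query $(x+y,x-y)$. For these tensors, $O(\varepsilon^{-3/2})$ queries of the form (2.2) are enough.

## 3 A hard quartic polynomial and its gradient bound

Let $\theta\le1/100$ be the reciprocal of a positive integer, and let $\ell\ge2$ be an integer. Put
$$a=\theta/\ell,\qquad h=a^2,\qquad K=a^{-4}.$$
The variables, in this order, are
$$z=(s,u_1,w_1,u_2,w_2,\dots,w_{K-1},u_K),\qquad s,u_j\in\mathbb R,\quad w_j=(w_{j,1},\dots,w_{j,\ell-1})\in\mathbb R^{\ell-1}.$$
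Set $w_K=0$. For $j<K$, abbreviate $w_{j,0}=a\sqrt\ell\,u_j$ and $w_{j,\ell}=a\sqrt\ell\,u_{j+1}$. Define
$$b_j=\sum_{i>j}\big(u_i^2+\|w_i\|^2\big)\quad(0\le j\le K),\qquad L=\frac12\sum_{j=1}^{K-1}\sum_{i=1}^{\ell}(w_{j,i}-w_{j,i-1})^2 .$$
Our polynomial is
$$F(z)=(s^2-1)^2+(b_0-1)^2+\frac1{12K}\sum_{j=1}^K(b_0^2-b_j^2)+L+\frac14\sum_{j=1}^Ku_j^4-s\sum_{j=1}^K\Big(\frac a3u_j^3+a^3b_ju_j\Big). \tag{3.1}$$
It is even and has degree four. Every term but the last is nonnegative. Since $a^3\sqrt K=a$, the last term is at most $\frac43a\|z\|^4$ in absolute value. Hence
$$\|z\|\le2,\ F(z)\le\theta\quad\Longrightarrow\quad(s^2-1)^2+(b_0-1)^2\le12\theta . \tag{3.2}$$
In particular, $s^2\le3/2$ and $b_0\le3/2$ at such points.

Two ingredients of (3.1) are borrowed. The potential with derivative $v^2(v-1)$, where $v=u_j/a$, comes from Carmon et al. [3]. The paths $w_j$, which delay the passage from $u_j$ to $u_{j+1}$, play the role of the blocks of Zhou [17]. In those constructions, every link behind the advancing front stays displaced, so the norm keeps growing. The new ingredient is the family of tail masses $b_j$. They record that the front has passed, and so allow the old links to return towards zero.

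The analysis rests on the scalar function
$$W(v;b,\mu)=\frac{v^4}4-\frac{v^3}3+\mu v^2-bv+\frac{1-b^2}{12},\qquad E(b,\mu)=\min_{v\in\mathbb R}W(v;b,\mu).$$
A prime denotes differentiation in $v$. We fix $\kappa=10^{-10}$.

**Lemma 3.1.** *Suppose that $0\le b\le3/2$ and $|E(b,\mu)|\le\kappa$. Then $W(\cdot\,;b,\mu)$ has a unique minimizer $p$, and the following hold.*

*(1) We have $0<p\le1+2\kappa$ and $\mu\ge-1/10$. If $b=0$, then $p\ge1/2$.*

*(2) We have $W'(v)=(v-p)q(v)$, where $q\ge-\kappa$ on $\mathbb R$ and $q(v)\ge1/100$ for $|v-p|\le1/4$.*

*Proof.* Let $p$ be any minimizer. Since $W(-v)>W(v)$ for $v>0$, we have $p\ge0$. If $p=0$, then $b=0$ and $E=1/12$, which is excluded. So $p>0$, and $W'(p)=0$ gives
$$2\mu=\frac bp+p-p^2,\qquad q(v)=v^2-(1-p)v+\frac bp\ \ge\ \frac bp-\frac{(1-p)^2}4 .$$
Substituting for $\mu$ in $E=W(p)$ yields
$$(1-p)(1+p+p^2+3p^3)=6bp+b^2+12E. \tag{3.3}$$
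Thus $p\le1+2\kappa$, and consequently $\mu\ge-1/10$.

*Case 1: $b\ge1/20$.* Since $p(1-p)^2\le4/27$, we have $q\ge(1/20-1/27)/p\ge1/100$ everywhere. In particular, $p$ is the only critical point.

*Case 2: $b<1/20$.* The right side of (3.3) has absolute value at most $6.1b+12\kappa\le0.31$. So $p\ge0.69$, the second factor on the left exceeds $3.1$, and $|1-p|\le2b+4\kappa\le0.11$. It follows that $q\ge b/2-2b^2-8\kappa^2\ge-\kappa$. For $|v-p|\le1/4$, we have $q(v)\ge v(v-1+p)\ge0.64\cdot0.53$. Any two minimizers lie within $0.22$ of each other, so they coincide. $\Box$

We now prove the gradient bound. The main point is that, when $\nabla F$ is small, the quantity $E$ is almost constant along the chain.

**Theorem 3.1.** *There is a value of $\theta$ such that, for every $\ell\ge2$,*
$$\|z\|\le2,\quad F(z)\le\theta,\quad u_K=0\qquad\Longrightarrow\qquad\|\nabla F(z)\|>\theta a^3 .$$

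*Proof.* Suppose that every $\theta$ admits a counterexample $(\ell,z)$, and let $\theta\to0$. All $o(1)$ terms below are uniform in the index $j$. Since $F$ is even, we may assume $s>0$. By (3.2), $s=1+o(1)$ and $b_0=1+o(1)$.

Put $v_j=u_j/a$, so that $h\sum_{j\ge1}v_j^2\le3/2$. Set $v_0=v_1$, and let $v_j$, $w_j$ and $b_j$ be zero for $j>K$. Write
$$\Delta v_j=v_{j+1}-2v_j+v_{j-1},\qquad\bar v_j=\max\{|v_{j-1}|,|v_j|,|v_{j+1}|\}.$$

*Step 1: The equations along the chain.* Define
$$\mu_1=\frac{2(b_0-1)+b_0/6}{h},\qquad\mu_{j+1}=\mu_j-h\Big(\frac{b_j}6+sv_j\Big). \tag{3.4}$$
If the $b_i$ in (3.1) are regarded as independent variables, then $h\mu_j=\sum_{i=0}^{j-1}\partial F/\partial b_i$ for $j\le K$. Note that $\mu_1\to\infty$ and $\mu_{j+1}-\mu_j=O(a)$.

For $j<K$, let $\bar w_j$ be the affine interpolation between $w_{j,0}$ and $w_{j,\ell}$, and put $\omega_j=w_j-\bar w_j$. Then
$$L=\frac h2\sum_{j<K}(u_{j+1}-u_j)^2+\frac12\sum_{j<K}\omega_j^\top S\omega_j,\qquad\|\bar w_j\|\le\theta a\max\{|v_j|,|v_{j+1}|\},$$
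where $S=\operatorname{tridiag}(-1,2,-1)$. The least eigenvalue of $S$ is $4\sin^2(\pi/2\ell)\ge4/\ell^2\ge4h$. The partial gradient $r_j=\nabla_{w_j}F$ equals $S\omega_j+2h\mu_jw_j$, so
$$(S+2h\mu_jI)\,\omega_j=r_j-2h\mu_j\bar w_j .$$
If $\mu_j\ge-1$, the matrix on the left is at least $h(1+|\mu_j|)I$. In that case
$$\|w_j\|\le3\theta a\max\{|v_j|,|v_{j+1}|\}+\frac{\|r_j\|}{h(1+|\mu_j|)} . \tag{3.5}$$
Since $\sum\|r_j\|^2\le\theta^2a^6$, we obtain
$$\sum_{j:\ \mu_j\ge-1}\|w_j\|^2=O(\theta^2). \tag{3.6}$$

Now differentiate $F$ with respect to $u_j$, keeping $s$, the other $u_i$ and all $\omega_i$ fixed. The vectors $\partial\bar w_i/\partial u_j$ have norm at most $\theta$. Hence this direction has norm at most $2$, and the derivative is $O(\theta a^3)$. The derivative equals
$$a^3\big(-\Delta v_j+v_j^3-sv_j^2+2\mu_jv_j-sb_j\big)+\sum_{i\in\{j-1,j\},\ 1\le i<K}2h\mu_i\,w_i^\top\frac{\partial\bar w_i}{\partial u_j}.$$
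By (3.5), whenever $\mu_j\ge-3/4$,
$$\Delta v_j=v_j^3-sv_j^2+2\mu_jv_j-sb_j+O\big(\theta+\theta(1+|\mu_j|)\bar v_j\big). \tag{3.7}$$
Because $v_K=0$, this also holds for $j>K$.

*Step 2: If $\mu_j\ge-1/2$, then $|v_j|\le20$.* Suppose that $|v_j|>20$. Move to a neighbouring index with strictly larger $|v|$ for as long as possible. The walk ends at an index $i$ with $\bar v_i=|v_i|>20$. Every visited index has $|v|>20$, so (3.4) gives
$$|\mu_i-\mu_j|\le\frac3{20}\,h\sum_{k\ge1} v_k^2<\frac14 .$$
Thus (3.7) applies at $i$, where $\operatorname{sign}(v_i)\Delta v_i\le0$. For small $\theta$ it gives
$$|v_i|^3-2v_i^2+2\mu_i|v_i|-3\le1+(1+|\mu_i|)|v_i| .$$
This is impossible when $\mu_i\ge-3/4$ and $|v_i|>20$.

Consequently $\bar v_j\le20$ whenever $\mu_j\ge-1/4$, and (3.7) implies
$$\Delta v_j=W'(v_j;b_j,\mu_j)+o(1)(1+|\mu_j|)\qquad\text{if }\mu_j\ge-1/4, \tag{3.8}$$
$$|v_j|=O(1/\mu_j+\theta\bar v_j)\qquad\text{if }\mu_j\ge1. \tag{3.9}$$

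*Step 3: The part of the chain where $\mu_j$ is large.* Let $M$ be a large constant. Let $J$ be the first index $j\ge1$ with $\mu_j\le M$ or $b_j<1/2$. Then $J\le K$, since $b_K=0$.

For $j\le J$ we have $\mu_j\ge M-1$, so $|v_j|=O(1/M)+o(1)$ by (3.9). Hence (3.4) gives $\mu_j-\mu_{j+1}\ge h/20$ for $j<J$, and therefore
$$h\sum_{j\le J}\mu_j^{-2}=O(1/M)+o(1).$$
Together with (3.6) and (3.9), this yields
$$b_0-b_J=\sum_{j=1}^{J}\big(hv_j^2+\|w_j\|^2\big)=O(1/M)+o(1).$$
So $b_J=1+O(1/M)+o(1)$. The definition of $J$ then forces $M-1\le\mu_J\le M$.

We have $W(v;b,\mu)\ge W(0;b,\mu)+(\mu-1)v^2-bv$. Thus $E(b_J,\mu_J)$ and the corresponding minimizer are both $O(1/M)+o(1)$. We now fix $M$ so large that, for small $\theta$,
$$|E(b_J,\mu_J)|\le\kappa/2,$$
and both this minimizer and $|v_J|$ are at most $1/16$. From here on, constants may depend on $M$.

*Step 4: Conservation of $E$.* By Lemma 3.1, the set
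$$\Omega=\{(b,\mu):\ 0\le b\le3/2,\ \ \mu\le M+1,\ \ |E(b,\mu)|\le\kappa\}$$
is compact. The minimizer $p(b,\mu)$ is unique on $\Omega$, hence continuous, and it is bounded below by some $p_*>0$. When $(b_j,\mu_j)\in\Omega$, write
$$p_j=p(b_j,\mu_j),\qquad e_j=v_j-p_j,\qquad E_j=E(b_j,\mu_j).$$
At such an index $|e_j|\le22$. By Step 2 and (3.6), the next pair $(b_{j+1},\mu_{j+1})$ differs from $(b_j,\mu_j)$ by $o(1)$. Suppose that the pairs at $j-1$, $j$ and $j+1$ all lie in $\Omega$. Then $\Delta p_j=o(1)$, and (3.8) becomes
$$\Delta e_j=q_je_j+o(1),\qquad\text{where }q_j\ge-\kappa,\ \text{ and }\ q_j\ge1/100\ \text{ if }|e_j|\le1/4 . \tag{3.10}$$

Let $[J,J']$ be the longest interval starting at $J$ on which $(b_j,\mu_j)\in\Omega$ and $|e_j|\le1/8$. It is nonempty by Step 3. Since $b_K=v_K=0$, Lemma 3.1(1) shows that $J'<K$. Let $\nu=J'-J+1$.

For $J<j<J'$, equation (3.10) gives
$$|e_{j+1}|-2|e_j|+|e_{j-1}|\ge|e_j|/100-o(1).$$
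The left sides telescope to at most $1/4$. Thus $\sum_{j=J}^{J'}|e_j|\le26+o(1)\nu$. By the Cauchy–Schwarz inequality,
$$p_*\nu\le\sum_{j=J}^{J'}(|v_j|+|e_j|)\le\sqrt{2\nu/h}+26+o(1)\nu .$$
Therefore
$$\nu=O(1/h),\qquad h\sum_{j=J}^{J'}|e_j|=o(1). \tag{3.11}$$
Since $v_j\ge e_j$, (3.4) and (3.11) give $\mu_{J'}\le M+o(1)$.

Let $J\le j<J'$. Because $E$ is a minimum, $E_{j+1}-E_j$ lies between the values at $p=p_{j+1}$ and $p=p_j$ of
$$W(p;b_{j+1},\mu_{j+1})-W(p;b_j,\mu_j)=-hp^2\Big(\frac{b_j}6+sv_j\Big)+\Big(p+\frac{b_j+b_{j+1}}{12}\Big)\big(hv_{j+1}^2+\|w_{j+1}\|^2\big).$$
For either choice of $p$, we have $v_j=p+e_j+o(1)$ and $v_{j+1}=p+e_{j+1}+o(1)$. The two main terms $\mp hp^2(p+b_j/6)$ cancel, which leaves
$$|E_{j+1}-E_j|=O\big(h|e_j|+h|e_{j+1}|+\|w_{j+1}\|^2\big)+o(h).$$
Summing with (3.6) and (3.11), we find $|E_{J'}|\le\kappa/2+o(1)$.

*Step 5: The contradiction.* Put $I=23000$. By Step 4 and the continuity of $E$, the pairs $(b_j,\mu_j)$ stay in $\Omega$ for $J'\le j\le J'+I+2$ once $\theta$ is small. The maximality of $J'$ then forces $|e_i|>1/8\ge|e_{i-1}|$ at $i=J'+1$. Only (3.10) and the bound $|e_j|\le22$ are used below, so we may assume $e_i>0$.

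Let $\delta_j=e_{j+1}-e_j$. If $e_i\le1/4$, then $\delta_{i-1}>0$ and $\delta_i\ge1/800-o(1)$. If $e_i>1/4$, then $\delta_{i-1}>1/8$ and $\delta_i\ge1/8-22\kappa-o(1)$. In both cases $\delta_i\ge1/900$.

As long as $e_j\ge0$, (3.10) gives $\delta_j\ge\delta_{j-1}-23\kappa$. Since $23\kappa I<1/9000$, induction shows that $\delta_j\ge1/1000$ for $i\le j<i+I$. Hence $e_{i+I}\ge23$, which contradicts $|e_{i+I}|\le22$. $\Box$

From now on, $\theta$ is the absolute constant given by Theorem 3.1.

## 4 Lower bounds for computing M-eigenvalues

### 4.1 Construction of the hard tensor

Write $F=F_4+F_2+2$, where $F_k$ is homogeneous of degree $k$. Add one coordinate in front of $z$, and for $X=(X_1,z)\in\mathbb R^D$ put
$$Q(X)=16F_4(z)+4F_2(z)\|X\|^2+2\|X\|^4 .$$
Here $D=O(a^{-5})$, and $Q(X)=F(2z)$ on the unit sphere. By (3.1), $Q$ is a linear combination of the following products of two quadratic forms:
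$$s^2\cdot s^2,\quad b_j\cdot b_j,\quad u_j^2\cdot u_j^2,\quad(su_j)\cdot u_j^2,\quad(su_j)\cdot b_j,\quad F_2\cdot\|X\|^2,\quad\|X\|^2\cdot\|X\|^2 .$$
In each product, replace both quadratic forms by their symmetric bilinear forms evaluated at $(x,y)$. This defines a biquadratic form $B(x,y)=\mathcal Bxyxy$ with
$$B(x,y)=B(y,x),\qquad B(X,X)=Q(X).$$
We use this form rather than the full polarization of $Q$, in order to obtain property (2) below.

**Lemma 4.1.** *(1) There is an absolute constant $\beta$ with $\|\mathcal B\|\le\beta$.*

*(2) Every monomial $x_iy_jx_ky_l$ of $B$ satisfies $|\max(i,k)-\max(j,l)|\le1$.*

*(3) If $\|X\|=1$, $Q(X)\le\theta$ and $X_D=0$, then the gradient of $Q$ along the unit sphere has norm greater than $\theta a^3$ at $X$.*

*(4) There is a unit vector $X^0$ with $Q(X^0)\le\theta/4$ whose last $R=\theta^2a^{-5}$ coordinates vanish.*

*Proof.* (1) Let $x,y$ be unit vectors. The bilinear forms of $s^2$, $b_j$ and $\|X\|^2$ are at most one in absolute value. Those of the $u_j^2$ have absolute sum at most one, and those of the $su_j$ have absolute sum at most $\sqrt K=a^{-2}$. Each of the latter is also at most one. Finally, $0\le L\le4\|z\|^2$, so the bilinear form of $F_2$ is bounded. Inserting the coefficients from (3.1) proves the claim.

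(2) Up to exchanging $x$ and $y$, every monomial is $x_ky_k$ times one of three factors. The first two are $x_iy_i$ and $x_iy_{i+1}$. The third is the $s$-coordinate of $x$ times the $u_j$-coordinate of $y$, and it occurs only when the coordinate $k$ is $u_j$ or a later one. The inequality holds in each case.

(3) By (3.2), $\|2z\|^2\le3$, so $|X_1|\ge1/2$. Near $X$, the sphere is the graph $X_1=\pm\sqrt{1-\|z\|^2}$, and this parametrization has differential of norm at most $2$ at $z$. The gradient along the sphere therefore has norm at least $\|\nabla F(2z)\|$. Apply Theorem 3.1 at the point $2z$.

(4) Define $z^0$ by $s=1$ and $u_j=(\theta K)^{-1/2}$ for $K-2\theta K<j\le K-\theta K$, with all other coordinates zero. Its last $\theta K\ell=R$ coordinates vanish. The first two terms of (3.1) are zero, the third is at most $\theta/6$, and the last is nonpositive. Also $L\le a^2\ell\le\theta^2$ and $\sum u_j^4=a^4/\theta\le\theta^2$. So $F(z^0)\le\theta/4$, and we take $X^0=(1/\sqrt2,\,z^0/2)$. $\Box$

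Put $\Lambda=3\beta+2$ and
$$G(x,y)=\mathcal Gxyxy=\Lambda(x^\top y)^2-B(x,y).$$
This form also has property (2). For a matrix $U\in\mathbb R^{n\times D}$ with orthonormal columns $U_1,\dots,U_D$, define $\mathcal A_U\in\mathbb H^{n\times n\times n\times n}$ by
$$\mathcal A_Uxyxy=G(U^\top x,U^\top y)-(\Lambda-\theta/2)\|x\|^2\|y\|^2 . \tag{4.1}$$
Then $\|\mathcal A_U\|\le C_1-1$, where $C_1=\Lambda+\beta+2$. For a unit vector $X$, the value of (4.1) at $x=y=UX$ is $\theta/2-Q(X)$. We always start from
$$x^0=y^0=UX^0,$$
where the value is at least $\theta/4$. This pair depends only on the first $k_0=D-R$ columns of $U$.

**Lemma 4.2.** *There is an absolute constant $0<c_1<1$ with the following property. Put $\eta=c_1a^3$. If unit vectors $x,y$ satisfy $\lambda(x,y)\ge-\eta$ and $\operatorname{res}(x,y)\le\eta$ for the tensor $\mathcal A_U$, then $|U_D^\top x|>\eta$.*

*Proof.* Put $\hat x=U^\top x$ and $\hat y=U^\top y$. After changing the sign of $y$ if necessary, we have $\gamma=\hat x^\top\hat y\ge0$. Let $\nu=G(\hat x,\hat y)$, so that $\nu\ge\Lambda-1=3\beta+1$. Since $B$ is symmetric in its two arguments, the residual bound gives
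$$U(\Lambda\gamma\hat y-\mathcal B{\cdot}\hat y\hat x\hat y)=\nu x+O(\eta),\qquad U(\Lambda\gamma\hat x-\mathcal B{\cdot}\hat x\hat y\hat x)=\nu y+O(\eta).$$
Thus $x$ and $y$ are within $O(\eta)$ of the range of $U$. Subtracting the two equations and using (2.1), we get
$$(\nu+\Lambda\gamma)\|\hat x-\hat y\|\le3\beta\|\hat x-\hat y\|+O(\eta).$$
Hence $\|\hat x-\hat y\|=O(\eta)$.

Suppose that $|\hat x_D|\le\eta$. Then there is a unit vector $X$ with $X_D=0$ such that both $x$ and $y$ are within $O(\eta)$ of $UX$. By (2.1), the pair $(UX,UX)$ has value at least $-O(\eta)$ and residual $O(\eta)$. The first fact gives $Q(X)\le\theta/2+O(\eta)$. Each of the two residual vectors at this pair is $-\frac14U$ times the gradient of $Q$ along the sphere, so that gradient is $O(\eta)$. For small $c_1$, this contradicts Lemma 4.1(3). $\Box$

Given a small $\varepsilon>0$, we take the largest integer $\ell\ge2$ for which $\eta\ge2C_1\varepsilon$. Then $a$ is of order $\varepsilon^{1/3}$, and both $R$ and $D$ are of order $\varepsilon^{-5/3}$.

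### 4.2 Analysis of deterministic methods

**Theorem 4.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $m=n\ge C\varepsilon^{-5/3}$.*

*(1) There is a single instance with the following property. Suppose that $x_0,y_0$ are multiples of $x^0,y^0$, and that*
$$x_{k+1},\,y_{k+1}\in\operatorname{span}\{x_i,\ y_i,\ \mathcal A{\cdot}y_ix_iy_i,\ \mathcal Ax_iy_ix_i{\cdot}\ :\ i\le k\}\qquad\text{for all }k. \tag{4.2}$$
*Then no pair $(x_k,y_k)$ with $k\le c\varepsilon^{-5/3}$ normalizes to a solution of $(\mathrm P_\varepsilon)$.*

*(2) Every deterministic algorithm that makes at most $c\varepsilon^{-5/3}$ queries (2.2) fails to solve $(\mathrm P_\varepsilon)$ on some instance.*

*In both parts, the instance has $\lambda_0\ge c$.*

*Proof.* We use $\mathcal A=\mathcal A_U/C_1$. By Lemma 4.2, every solution has $U_D^\top x\ne0$.

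Suppose that $x,y\in\operatorname{span}\{U_1,\dots,U_k\}$ with $k<D$, and put $\hat y=U^\top y$. By Lemma 4.1(2), the matrix $\mathcal G{\cdot}\hat y{\cdot}\hat y$ vanishes outside its leading block of size $k+1$. Therefore
$$\mathcal A_U{\cdot}y{\cdot}y=U(\mathcal G{\cdot}\hat y{\cdot}\hat y)U^\top-(\Lambda-\theta/2)\|y\|^2I$$
depends on $U$ only through $U_1,\dots,U_{k+1}$, and it maps $x$ into their span. The same holds with $x$ and $y$ exchanged.

(1) Fix any $U$. By induction, $x_k$ and $y_k$ lie in the span of the first $k_0+k$ columns. So $U_D^\top x_k=0$ for $k<R$.

(2) We choose the columns during the run, by the resisting oracle argument of Nemirovski and Yudin [9]. Fix the first $k_0$ columns arbitrarily. At each query $(x,y)$, fix two further columns so that $x$ and $y$ lie in the span of the fixed columns, and then fix one more. The answer is the same for every completion of $U$.

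After $T$ queries, fix one further column so that the output $x$ also lies in this span, and complete $U$ arbitrarily. If $3T+2\le R$, then $U_D^\top x=0$, so the output is not a solution. $\Box$

**Remark 4.1.** MGM satisfies (4.2) for every memory length, shift and rescaling, and for all coefficients and step sizes. These may even be chosen with full knowledge of $\mathcal A$. In particular, by (2.5), the run in Theorem 2.1(1) on this instance has $\|g_k\|>\varepsilon/4$ for all $k\le c\varepsilon^{-5/3}$.

### 4.3 Analysis of randomized and parallel methods

The method of [5] starts at a random point, and a random vector has a nonzero component along every column of $U$. We hide these components under a small Gaussian tensor. The recursion between information and overlap used below follows the idea of Simchowitz, El Alaoui and Recht [13] for matrices. A related entropy argument with a random tensor appears in [1].

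An algorithm now works in *rounds*. In each round it makes up to $P$ queries at once, which may depend on all earlier answers.

**Theorem 4.2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $P\ge1$ and $\delta>0$, and let $m=n$ be sufficiently large in terms of $\varepsilon$, $P$ and $\delta$. For every randomized algorithm that uses at most $c\varepsilon^{-5/3}$ rounds of $P$ queries (2.2), there is an instance with $\lambda_0\ge c$ on which it solves $(\mathrm P_\varepsilon)$ with probability at most $\delta$.*

*Proof.* Let the number of rounds be $T<R$. We draw a random instance and show that the success probability tends to zero as $n\to\infty$, uniformly over deterministic algorithms. Averaging over the random seed of the algorithm then proves the theorem.

*Step 1: The random instance.* Let $U$ be uniformly distributed among $n\times D$ matrices with orthonormal columns. Independently, let $\mathcal Z\in(\mathbb R^n)^{\otimes4}$ have independent $N(0,\xi^2/n)$ entries, where $\xi=\eta/40$. Put $\mathcal Y=U^{\otimes4}\mathcal G+\mathcal Z$, and define $\mathcal A$ by
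$$C_1\,\mathcal Axyxy=\tfrac12(\mathcal Yxyxy+\mathcal Yyxyx)-(\Lambda-\theta/2)\|x\|^2\|y\|^2 . \tag{4.3}$$

The unit sphere has a $1/8$-net with at most $17^n$ points. The multilinear norm of $\mathcal Z$ is at most twice its largest absolute value on quadruples from this net. So, except with probability $2\cdot17^{4n}e^{-25n/2}\to0$,
$$\|C_1\mathcal A-\mathcal A_U\|\le10\xi=\eta/4 . \tag{4.4}$$
On this event, $\mathcal A$ is an instance with $\lambda_0\ge\theta/(8C_1)$. Any solution has value at least $-\eta/4$ and residual at most $\eta/2+\sqrt2\,\eta/4<\eta$ for $\mathcal A_U$. By Lemma 4.2, it satisfies $|U_D^\top x|>\eta$.

*Step 2: What the queries reveal.* Let $V_r$ be the span of all query vectors of the first $r$ rounds, with $V_0=\{0\}$. Let $V_{T+1}$ be spanned by $V_T$ and the output. All these spaces have dimension at most $d=2P(T+1)$.

Write $P_r$ for the orthogonal projection onto $V_r$, and $\Pi_r$ for the orthogonal projection onto
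$$(V_r\otimes\mathbb R^n\otimes V_r\otimes\mathbb R^n)+(\mathbb R^n\otimes V_r\otimes\mathbb R^n\otimes V_r).$$
The answers in round $r$ are determined by the queries and $\Pi_r\mathcal Y$. Hence $V_{r+1}$ is a function of $x^0$ and the record $(\Pi_1\mathcal Y,\dots,\Pi_r\mathcal Y)$. Define
$$\tau_r=\sum_{j\ge k_0+r}\|P_rU_j\|^2 .$$
Then $\tau_0=0$, and the output satisfies $(U_D^\top x)^2\le\tau_{T+1}$.

Fix $0\le r\le T$. Let $\mathcal G_r$ be obtained from $\mathcal G$ by setting to zero all entries with an index greater than $k_0+r$. Let $\mathbb P$ be the joint law of $U$ and the record of the first $r$ rounds. Let $\mathbb Q$ be the corresponding law when $\mathcal G$ is replaced by $\mathcal G_r$.

Condition on $U$ and the first $i-1$ rounds. Under either law, the new observation $(\Pi_i-\Pi_{i-1})\mathcal Y$ is Gaussian with covariance $(\xi^2/n)(\Pi_i-\Pi_{i-1})$. The two means differ by $(\Pi_i-\Pi_{i-1})U^{\otimes4}(\mathcal G-\mathcal G_r)$. The chain rule for relative entropy gives
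$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac n{2\xi^2}\,\mathbb E_{\mathbb P}\big\|\Pi_rU^{\otimes4}(\mathcal G-\mathcal G_r)\big\|_F^2 .$$

By Lemma 4.1(2), every nonzero entry $(i,j,k,l)$ of $\mathcal G-\mathcal G_r$ has both $\max(i,k)\ge k_0+r$ and $\max(j,l)\ge k_0+r$. The projections onto the two summands defining $\Pi_r$ commute. For such an entry we therefore have
$$\|\Pi_r(U_i\otimes U_j\otimes U_k\otimes U_l)\|_F^2\le\|P_rU_i\|^2\|P_rU_k\|^2+\|P_rU_j\|^2\|P_rU_l\|^2\le2\tau_r .$$
Let $\Sigma$ be the sum of the absolute values of the entries of $\mathcal G$, which does not depend on $n$. Then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le n\,\Sigma^2\xi^{-2}\,\mathbb E_{\mathbb P}\tau_r . \tag{4.5}$$

*Step 3: The recursion.* Let $n\ge2D$ and $j>k_0+r$. Under $\mathbb Q$, both $x^0$ and the record depend on $U$ only through its first $k_0+r$ columns. Given those columns and the record, $U_j$ is uniform on the unit sphere of a subspace of dimension $n'\ge n/2$.

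Let $g$ be a standard Gaussian vector in that subspace. Its direction is independent of its length, and $\mathbb E\|g\|^2=n'$. Jensen's inequality gives
$$\mathbb E_{\mathbb Q}\exp\big(\tfrac n8\|P_{r+1}U_j\|^2\big)\le\mathbb E\exp\big(\tfrac14\|P_{r+1}g\|^2\big)\le2^{d/2}.$$
Apply the entropy inequality $\mathbb E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\phi}$ to $\phi=\frac n8\|P_{r+1}U_j\|^2$. Summing over $j$ and using (4.5), we obtain
$$\mathbb E\tau_{r+1}\le8D\big(\Sigma^2\xi^{-2}\,\mathbb E\tau_r+d/n\big). \tag{4.6}$$

The quantities $D,\Sigma,\xi,d$ and $T$ do not depend on $n$. Since $\tau_0=0$, (4.6) shows that $\mathbb E\tau_{T+1}\to0$ as $n\to\infty$. By Markov's inequality, the probability that $|U_D^\top x|>\eta$ tends to zero. It still does so after conditioning on (4.4), and Step 1 completes the proof. $\Box$

**Remark 4.2.** Along a search line, the matrices (2.2) are quadratic in the step size. One round of three queries thus simulates an entire line search. So Theorem 4.2 also bounds the number of iterations of MGM run from any fixed number of random initial points, provided its parameters are computed from the query answers. It applies equally to power steps, shifted inverse iterations and exact eigenvector computations with the matrices (2.2). It does not cover preprocessing that reads all entries of $\mathcal A$.

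## 5 Conclusions

We considered elastic type tensors of norm at most one, with a given starting pair of positive value. The dimension-free query complexity of finding an $\varepsilon$-approximate M-eigenpair with nonnegative eigenvalue lies between $c\,\varepsilon^{-5/3}$ and $C\varepsilon^{-5/3}\log(1/\varepsilon)$. The $O(\varepsilon^{-2})$ guarantee of the memory gradient method can therefore be improved by acceleration. Longer memory, exact alternating steps and random restarts cannot bring the exponent below $5/3$. Access to the mixed block of the Hessian does bring it lower.

Three questions remain. We do not close the logarithmic gap. We do not determine the exact worst-case exponent of MGM itself, which lies in $[5/3,2]$. Finally, the recursion (4.6) needs a dimension exponential in a power of $1/\varepsilon$, and we do not know whether Theorem 4.2 holds in polynomial dimension.

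## References

[1] *Optimal oracle complexity of superfast convex methods*, preprint, (2026), arXiv:2612.25554.

[2] Carmon Y, Duchi J, Hinder O, Sidford A, *"Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions*, International Conference on Machine Learning, (2017), arXiv:1705.02766.

[3] Carmon Y, Duchi J, Hinder O, Sidford A, *Lower bounds for finding stationary points II: first-order methods*, Mathematical Programming, (2021), 185: 315-355.

[4] Chen H, Chen Y, Qi L, *Biquadratic Cauchy tensors and spherical biquadratic polynomial programming*, (2026), arXiv:2601.14908.

[5] Du Z, Song Y, *An efficient memory gradient method for extreme M-eigenvalues of elastic type tensors*, (2026), arXiv:2602.01152.

[6] Han D, Dai H, Qi L, *Conditions for strong ellipticity of anisotropic elastic materials*, Journal of Elasticity, (2009), 97: 1-13.

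[7] Ling C, Nie J, Qi L, Ye Y, *Biquadratic optimization over unit spheres and semidefinite programming relaxations*, SIAM Journal on Optimization, (2009), 20(3): 1286-1310.

[8] Narushima Y, Yabe H, *Global convergence of a memory gradient method for unconstrained optimization*, Computational Optimization and Applications, (2006), 35(3): 325-346.

[9] Nemirovski A, Yudin D, *Problem Complexity and Method Efficiency in Optimization*, Wiley, (1983).

[10] Nesterov Y, Polyak B, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, (2006), 108: 177-205.

[11] Qi L, Cui C, *Biquadratic tensors: eigenvalues and structured tensors*, (2025), arXiv:2502.06447.

[12] Qi L, Dai H, Han D, *Conditions for strong ellipticity and M-eigenvalues*, Frontiers of Mathematics in China, (2009), 4(2): 349-364.

[13] Simchowitz M, El Alaoui A, Recht B, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, ACM Symposium on Theory of Computing, (2018).

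[14] Wang C, Chen H, Wang Y, et al, *An alternating shifted inverse power method for the extremal eigenvalues of fourth order partially symmetric tensors*, Applied Mathematics Letters, (2023), 141: 108601.

[15] Wang Y, Qi L, Zhang X, *A practical method for computing the largest M-eigenvalue of a fourth order partially symmetric tensor*, Numerical Linear Algebra with Applications, (2009), 16(7): 589-601.

[16] Zhang H, Wu W, Zhang F, et al, *Matching randomized first-order bounds for higher-order smooth nonconvex optimization*, (2026), arXiv:2610.17074.

[17] Zhou D, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, (2026), arXiv:2606.05438.

[18] Zhou H, Sugiyama M, Suzuki T, *Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds*, (2026), arXiv:2610.02791.
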